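\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{The Optimal Global Linear Rate for Smooth Strongly Convex Optimization with Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best global linear rate for minimizing a smooth strongly convex function under $m$ smooth convex inequality constraints, when each iteration evaluates the constraints and one gradient of the Lagrangian. Only the existence of a multiplier is assumed, with no constraint qualification. Let $\kappa$ bound the condition number of the Lagrangian at that multiplier, as computed from the individual smoothness constants. Among deterministic methods, the infimum of the primal rates that hold uniformly over problems, dimensions and initial points is exactly $1-1/\sqrt{\kappa}$ for every $m$. This is also the optimal rate without constraints. It can be approached without knowing a bound on the multiplier, after a polynomial delay that does not depend on the accuracy. When $\kappa$ and an initial radius are given, $O(\sqrt{\kappa}\ln(1/\varepsilon)+m^5\ln^4(2m))$ evaluations reduce that radius by a factor $\varepsilon$, and a term of order at least $m$ is necessary. The results count evaluations only: the methods store a Jacobian and solve explicit auxiliary problems exactly.
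\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{align}
\min_{x\in\mathbb{R}^n}~f(x)\qquad\text{s.t.}\quad g(x)\leq0,\label{prob}
\end{align}
where $f$ is smooth and strongly convex and the components $g_1,\ldots,g_m$ of $g$ are smooth and convex. Primal-dual gradient methods access (\ref{prob}) through the Lagrangian $L(x,\lambda)=f(x)+\lambda^\top g(x)$. A \emph{query} at $(x,\lambda)\in\mathbb{R}^n\times\mathbb{R}^m_+$ returns
\begin{align*}
f(x),\qquad g(x),\qquad\nabla_xL(x,\lambda).
\end{align*}
The Jacobian of $g$ at one point takes $m+1$ queries. By contrast, two queries suffice for an iteration of the augmented primal-dual gradient algorithm (Aug-PDG),
\begin{align}
y_k=[\lambda_k+\rho g(x_k)]_+,\quad
x_{k+1}=x_k-\alpha\nabla_xL(x_k,y_k),\quad
\lambda_{k+1}=\lambda_k+\frac{\alpha}{\rho}(y_k-\lambda_k).\label{pdg}
\end{align}

The continuous-time version of (\ref{pdg}) is globally exponentially stable for affine constraints of full row rank \cite{qu}. Under the linear independence constraint qualification (LICQ), it is in general only semi-globally exponentially stable \cite{tang}; a related obstruction for other dynamics appears in \cite{liu}. Meng and Li \cite{meng} gave a semi-global linear estimate for (\ref{pdg}) itself. Their rate depends on the initial point, the LICQ constant and the slack of the inactive constraints. They closed by asking for a method with a global linear rate under nonlinear constraints.

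Complexity theory gives partial answers. If $m$ may grow with the accuracy, no uniform linear rate exists \cite{ouyang}. For fixed $m$, Xu \cite{xu} applied cutting planes to the multiplier and obtained $O(m\sqrt\kappa\ln^3(1/\varepsilon))$ gradient evaluations, where $\kappa$ is a condition number. Cutting planes are also combined with accelerated inner steps in \cite{gladin,fomin}. Zhang and Lan \cite{zhang} need $O(\sqrt\kappa\ln(1/\varepsilon))$ full Jacobians, which amounts to $O(m\sqrt\kappa\ln(1/\varepsilon))$ queries. These guarantees per query deteriorate as $m$ grows. Without constraints the answer is known exactly: the triple momentum method has rate $1-1/\sqrt\kappa$ \cite{vanscoy}, and no deterministic method is faster \cite{drori}.

This paper shows that the optimal rate with constraints is the same number $1-1/\sqrt\kappa$. The constraints cause a delay, which is bounded independently of the initial point, the accuracy and the degeneracy of the problem. We know of no earlier uniform query bound in which the coefficient of $\ln(1/\varepsilon)$ is independent of $m$.

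The main observation is that the multiplier has to be located only to a fixed accuracy $\tau$, however small $\varepsilon$ is. Restrict the multiplier to a box of width $O(\tau)$. Errors in the Jacobian are then multiplied by $\tau$, so one Jacobian serves for about $\sqrt\kappa\ln(1/\tau)$ iterations. An approximate solution of the restricted problem is either close to the true solution, or it yields a cut that preserves a whole cube of radius $\tau$ around the true multiplier. By comparing volumes, only $O(m\ln(\kappa/\tau))$ cuts can occur in the entire infinite run. The ingredients are known: boxes for multipliers \cite{marsten}, centroid cuts \cite{levin}, their use on the dual of (\ref{prob}) as in \cite{xu}, and the reuse of old derivatives \cite{doikov}.

Section \ref{sec2} gives the assumptions and the algorithm. Section \ref{sec3} states and proves the results. An example follows in Section \ref{sec4}, and Section \ref{sec5} concludes.

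{\em Notations.} The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the closed ball. The componentwise positive part is $[\cdot]_+$, the all-ones vector is ${\bf1}$, and $J(x)$ is the Jacobian of $g$. The function $\iota_Y$ equals $0$ on $Y$ and $+\infty$ elsewhere. The point $\prox_h(v)$ minimizes $h(x)+\frac12\|x-v\|^2$. Constants in $O(\cdot)$ are absolute.

\section{Preliminaries}\label{sec2}
The following assumptions hold throughout.

\begin{assumption}\label{as1}
The function $f$ is $\mu$-strongly convex and $l$-smooth on $\mathbb{R}^n$. Each $g_i$ is convex and $L_{gi}$-smooth on $\mathbb{R}^n$. The positive constants $\mu,l,L_{gi}$ are known.
\end{assumption}

\begin{assumption}\label{as2}
Problem (\ref{prob}) has a Karush--Kuhn--Tucker point $(x^*,\lambda^*)$.
\end{assumption}

Let $f^*:=f(x^*)$. Among the multipliers, fix one that minimizes
\begin{align*}
\kappa^*:=\frac1\mu\Big(l+\sum_{i=1}^m\lambda_i^*L_{gi}\Big).
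\end{align*}
For $\kappa>1$, define
\begin{align*}
\gamma_\kappa:=1-\frac1{\sqrt\kappa},\qquad\omega:=\ln\frac1{\gamma_\kappa},\qquad\Lambda:=\ln(120m\kappa^3).
\end{align*}
Then $\omega\geq1/\sqrt\kappa$, and $\omega\leq2/\sqrt\kappa$ when $\kappa\geq2$.

In all algorithms, lemmas and proofs, $f$ is replaced by $f/\mu$ and $g_i$ by $g_i/L_{gi}$, unless other constants are specified. Thus $\mu=L_{gi}=1$, $l\geq1$ and $\kappa^*=l+\|\lambda^*\|_1$. The function $L(\cdot,\lambda^*)$ is $1$-strongly convex and $\kappa^*$-smooth, and it attains its minimum $f^*$ at $x^*$. Hence
\begin{align}
L(x,\lambda^*)\geq f^*+\tfrac12\|x-x^*\|^2,\qquad
\|\nabla_xL(x,\lambda^*)\|\leq\kappa^*\|x-x^*\|.\label{growth}
\end{align}
We also use the standard inequality for a convex $\nu$-smooth function $\psi$ \cite[Theorem 2.1.5]{nesterov}:
\begin{align}
\psi(y')\geq\psi(y)+\nabla\psi(y)^\top(y'-y)+\frac1{2\nu}\|\nabla\psi(y')-\nabla\psi(y)\|^2.\label{coco}
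\end{align}

The step of the linearization method \cite{pshen} measures the distance to $x^*$. Let $x^+$ be the projection of $x-\nabla f(x)$ onto $\{y:g(x)+J(x)(y-x)\leq0\}$, a set that contains $x^*$. Put $\delta(x):=\|x^+-x\|$.

\begin{lemma}\label{lemres}
For every $x$, $\|x-x^*\|\leq2\kappa^*\delta(x)$ and $\delta(x)\leq2\kappa^*\|x-x^*\|$.
\end{lemma}

{\em Proof.} Write $D=\|x-x^*\|$, $\delta=\delta(x)$ and $t=f(x)+\nabla f(x)^\top(x^+-x)$. The linearized constraints and (\ref{growth}) give
\begin{align*}
t\geq L(x,\lambda^*)+\nabla_xL(x,\lambda^*)^\top(x^+-x)\geq f^*+\tfrac12D^2-\kappa^*D\delta.
\end{align*}
The projection satisfies $\nabla f(x)^\top(x^+-x^*)\leq(x^+-x)^\top(x^*-x^+)\leq D\delta-\delta^2$. By strong convexity, $t\leq f^*-\frac12D^2+D\delta-\delta^2$. Therefore $D^2+\delta^2\leq2\kappa^*D\delta$, which gives both claims. \hfill$\blacksquare$

The inner solver is the triple momentum method, in the form used in \cite{item}, with a proximal step inserted as in \cite{pogm}. No novelty is claimed for it. A proof is included because the exact rate matters.

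\begin{lemma}\label{lemtm}
Let $\varphi$ be $1$-strongly convex and $\kappa$-smooth with $\kappa>1$. Let $h$ be proper, closed and convex, and let $x^\circ$ minimize $\varphi+h$. With $a=1/\sqrt\kappa$, $\gamma=1-a$ and $y_0=z_0$, iterate
\begin{align*}
z_{k+1}&=\prox_{ah}\big(\gamma z_k+ay_k-a\nabla\varphi(y_k)\big),\\
y_{k+1}&=\gamma^2y_k+\frac a{1+a}\big((2+\gamma)z_{k+1}-\gamma^2z_k\big).
\end{align*}
For $p\geq1$, the point $\hat z=\prox_{h/\kappa}(z_p-\nabla\varphi(z_p)/\kappa)$ costs $p+1$ gradients and satisfies
\begin{align*}
(\varphi+h)(\hat z)-(\varphi+h)(x^\circ)\leq\tfrac12\kappa^2\gamma^{2p}\|z_0-x^\circ\|^2.
\end{align*}
\end{lemma}

{\em Proof.} The iteration commutes with translations and is unchanged when a linear term is moved from $\varphi$ to $h$. So assume that $x^\circ=0$ and that both functions attain the minimum value $0$ there. The function $\psi=a^2(\varphi-\frac12\|\cdot\|^2)$ is convex and $\nu$-smooth with $\nu=1-a^2$. Put
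\begin{align*}
v_k=\nabla\psi(y_k),\qquad\xi_k=\nu y_k-v_k,\qquad E_k=\nu\psi(y_k)-\tfrac12\|v_k\|^2.
\end{align*}
By (\ref{coco}), $0\leq E_k\leq v_k^\top\xi_k$ and $E_k\leq E_{k-1}+v_k^\top(\xi_k-\xi_{k-1})$. For some $\sigma_{k+1}\in a^2\partial h(z_{k+1})$, the iteration reads
\begin{align}
az_{k+1}+\sigma_{k+1}&=a\gamma z_k-v_k,\label{zrec}\\
\xi_{k+1}-\gamma^2\xi_k&=2a\gamma z_{k+1}-v_{k+1}-\gamma^2\sigma_{k+1}.\nonumber
\end{align}
Let $k\geq1$. Combining the two upper bounds on $E_k$ with weights $1-\gamma^2$ and $\gamma^2$ gives
$E_k\leq\gamma^2E_{k-1}+v_k^\top(2a\gamma z_k-v_k-\gamma^2\sigma_k)$. Adding the squared norm of (\ref{zrec}) yields
\begin{align}
E_k+\|az_{k+1}+\sigma_{k+1}\|^2\leq\gamma^2\big(E_{k-1}+a^2\|z_k\|^2-v_k^\top\sigma_k\big).\label{tm1}
\end{align}
Let $P_k=az_k^\top\sigma_k$. Convexity of $h$ gives $P_k\geq a^3h(z_k)\geq0$ and $a(z_{k+1}-z_k)^\top\sigma_k\leq a^3h(z_{k+1})\leq P_{k+1}$. By (\ref{zrec}),
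\begin{align*}
-v_k^\top\sigma_k=a(z_{k+1}-z_k)^\top\sigma_k+aP_k+\sigma_{k+1}^\top\sigma_k
\leq P_{k+1}+P_k+\tfrac12\|\sigma_{k+1}\|^2+\tfrac12\|\sigma_k\|^2.
\end{align*}
Thus (\ref{tm1}) implies $V_{k+1}\leq\gamma^2V_k$, where $V_k=E_{k-1}+a^2\|z_k\|^2+P_k+\frac12\|\sigma_k\|^2$. Since $\nu-2a\gamma=\gamma^2$,
\begin{align*}
V_1\leq v_0^\top\xi_0+\|a\gamma z_0-v_0\|^2=\gamma^2\big(v_0^\top z_0+a^2\|z_0\|^2\big)\leq\gamma^2\|z_0\|^2.
\end{align*}
Hence $\|z_p\|^2\leq\kappa\gamma^{2p}\|z_0\|^2$. Finally, $\hat z$ minimizes the sum of $h$ and the quadratic upper model of $\varphi$ at $z_p$. At $0$ this sum is at most $\frac\kappa2\|z_p\|^2$. \hfill$\blacksquare$

We now describe the algorithm. Its parameters are a number $\kappa>1$ with $\kappa\geq l$ and an integer $p\geq\Lambda/\omega$. Set
\begin{align}
q:=2\kappa\gamma_\kappa^p\leq\frac1{60m\kappa^2},\qquad
\tau:=\frac{q^5}{60m},\qquad M:=\lfloor14m\ln(1/q)\rfloor,\label{par}
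\end{align}
and $\Pi_0:=\{\lambda\geq0:\|\lambda\|_1\leq\kappa-l\}+[-\tau,\tau]^m$. For $c\in\Pi_0$, let $u=[c-2\tau{\bf1}]_+$ and $b=c+2\tau{\bf1}-u$. Define the box-augmented Lagrangian
\begin{align*}
F_c(x):=\max_{\lambda\geq0,\ \|\lambda-c\|_\infty\leq2\tau}L(x,\lambda)=L(x,u)+\sum_{i=1}^mb_i[g_i(x)]_+.
\end{align*}
Here $0<b_i\leq4\tau$ and $\|u\|_1\leq\kappa-l$. In particular, $L(\cdot,u)$ is $1$-strongly convex and $\kappa$-smooth.

\medskip\noindent{\bf Algorithm Box-AL.} The point reported at any moment is $\bar x$.
\begin{enumerate}
\item[0)] Set $\bar x=x_0$ and $\Pi=\Pi_0$. Compute $\nabla f(\bar x)$ and $J(\bar x)$ with $m+1$ queries, and set $r=2\kappa\delta(\bar x)$. If $r=0$, then $\bar x=x^*$; stop.
\item[1)] Let $c$ be the centroid of $\Pi$. Set $X=B(\bar x,r)$, $z=\bar x$ and $s=r$.
\item[2)] While $s>q^4r$, perform a \emph{block}: apply Lemma \ref{lemtm}, started at $z$, to
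\begin{align}
\varphi(x)=L(x,u),\qquad
h(x)=\sum_{i=1}^mb_i\big[g_i(z)+\nabla g_i(\bar x)^\top(x-z)\big]_++\iota_{X\cap B(z,s)}(x),\label{model}
\end{align}
and replace $(z,s)$ by $(\hat z,qs)$.
\item[3)] Query $(z,0)$. Put $w_i=0$ if $g_i(z)<0$ and $c_i\leq2\tau$, and $w_i=g_i(z)$ otherwise.
\begin{itemize}
\item {\em Cut}, if $\tau\|w\|_1>s^2/2$. Abort if $M$ cuts have already been made. Otherwise replace $\Pi$ by $\{\lambda\in\Pi:w^\top(\lambda-c)\geq0\}$ and go to Step 1.
\item {\em Accept}, if $\tau\|w\|_1\leq s^2/2$. Compute $J(z)$ with $m$ more queries, and abort if $\delta(z)>2\kappa qr$. Otherwise replace $(\bar x,r)$ by $(z,qr)$ and go to Step 2.
\end{itemize}
\end{enumerate}
The first query of a block supplies $g(z)$. The function $h$ is then explicit, so a block costs $p+1$ queries. Its domain is nonempty because $z\in X$ at all times. The two abort rules serve only to detect that $\kappa<\kappa^*$.

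\section{Main Results}\label{sec3}
\subsection{Convergence Results}
Let $\mathcal P(m,\kappa)$ be the class of problems (\ref{prob}) with $m$ constraints that satisfy Assumptions \ref{as1} and \ref{as2} and have $\kappa^*\leq\kappa$. The dimension and the constants $\mu,l,L_{gi}$ are arbitrary. Write $x_N$ for the point that a method reports after $N$ queries.

\begin{definition}
A method has global linear rate $\beta$ on $\mathcal P(m,\kappa)$ if there is a constant $C$ such that $\|x_N-x^*\|\leq C\beta^N\|x_0-x^*\|$ for all $N$, all $x_0$ and all problems in the class.
\end{definition}

\begin{theorem}\label{thm1}
Let $\kappa>1$, $\theta\in(0,1/2]$ and $p=\lceil(m+2+\Lambda/\omega)/\theta\rceil$. On $\mathcal P(m,\kappa)$, Box-AL never aborts, and for all $x_0$ and $N$,
\begin{align}
\|x_N-x^*\|\leq D_N:=\Big(1-\frac1{\sqrt\kappa}\Big)^{(1-\theta)[N-N_0]_+}\|x_0-x^*\|.\label{main}
\end{align}
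The delay $N_0$ depends only on $m,\kappa,\theta$ and is $O(\theta^{-2}(m^3\omega+m\Lambda^2/\omega))$. For $N\geq N_0$,
\begin{align}
|f(x_N)-f^*|\leq\frac\mu2D_N^2,\qquad\sum_{i=1}^m\frac{[g_i(x_N)]_+}{L_{gi}}\leq\frac12D_N^2.\label{values}
\end{align}
The infimum of the global linear rates of deterministic methods on $\mathcal P(m,\kappa)$ equals $1-1/\sqrt\kappa$ for every $m\geq1$.
\end{theorem}

A bound on the multiplier is not needed.

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\theta\in(0,1/2]$. For $j=1,2,\ldots$, run Box-AL with $\kappa_j=(1+\theta)^jl/\mu$ and with $p$ chosen as in Theorem \ref{thm1}. When a run aborts, start the next one from its reported point. Then, for all $x_0$ and $N$,
\begin{align*}
\|x_N-x^*\|\leq\Big(1-\frac1{\sqrt{(1+\theta)\kappa^*}}\Big)^{(1-\theta)(N-N_1)}\|x_0-x^*\|,
\end{align*}
where $N_1$ is bounded by a polynomial in $m$, $\kappa^*$ and $1/\theta$.
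\end{theorem}

For the last result, let $\mathcal N(m,\kappa,\varepsilon)$ be the least number of queries with which a deterministic method guarantees $\|x-x^*\|\leq\varepsilon R$ on $\mathcal P(m,\kappa)$, given $\kappa$, $x_0$ and a bound $R\geq\|x_0-x^*\|$.

\begin{theorem}\label{thm3}
Let $m\geq1$, $\kappa\geq2$, $0<\varepsilon\leq1/2$ and $K=\ln(1/\varepsilon)$. Then
\begin{align}
\mathcal N&\geq\max\{K/\omega,\ m/8-1\},\label{low}\\
\mathcal N&\leq K/\omega+O\Big(\big(m\kappa^{1/6}+m^{1/3}\sqrt\kappa\,\Lambda^{2/3}\big)K^{2/3}+m\sqrt\kappa\,\Lambda^2\Big),\label{up1}\\
\mathcal N&=O\big(\sqrt\kappa\,K+m^5\ln^4(2m)\big).\label{up2}
\end{align}
In particular, $\mathcal N/K\to1/\omega$ as $\varepsilon\to0$ with $m$ and $\kappa$ fixed.
\end{theorem}

\begin{remark}
Compared with \cite{meng}, LICQ and bounded constraint gradients are not assumed. On the other hand, strong convexity is stronger than the quadratic gradient growth used there, and no convergence of multipliers is claimed here.
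\end{remark}

\begin{remark}
Only queries are counted, in exact arithmetic. Box-AL stores an $m\times n$ matrix, its proximal steps are second-order cone programs, and exact centroids are expensive. The theorems describe what Lagrangian gradients can achieve. They make no claim about running time.
\end{remark}

\subsection{Proof of Theorem \ref{thm1}}
Three lemmas are needed. Let $x_c$ be the minimizer of $F_c$ on $X$. The first lemma shows that a block makes full progress although its Jacobian is old.

\begin{lemma}\label{lemblock}
If $z\in X$, $\|z-x_c\|\leq s$, $\|\bar x-x_c\|\leq r$ and $q^3r\leq s\leq r$, then the output of the block satisfies
\begin{align*}
F_c(\hat z)\leq F_c(x_c)+\tfrac12(qs)^2,\qquad\|\hat z-x_c\|\leq qs.
\end{align*}
\end{lemma}

{\em Proof.} The set $Y=X\cap B(z,s)$ contains $x_c$ and $\hat z$. Since $\|z-\bar x\|\leq2r$, every $x\in Y$ satisfies
\begin{align*}
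|g_i(x)-g_i(z)-\nabla g_i(\bar x)^\top(x-z)|\leq\tfrac12s^2+2rs\leq\tfrac52rs.
\end{align*}
Hence $F_c$ and the model $\varphi+h$ in (\ref{model}) differ on $Y$ by at most $10m\tau rs=q^5rs/6\leq q^2s^2/6$. The minimizer of the model lies within distance $s$ of $z$. By Lemma \ref{lemtm}, $\hat z$ minimizes the model up to $\frac12\kappa^2\gamma_\kappa^{2p}s^2=q^2s^2/8$. The first claim follows from $\frac16+\frac16+\frac18<\frac12$. The second follows because $F_c$ is $1$-strongly convex. \hfill$\blacksquare$

The next lemma is the alternative on which the method rests.

\begin{lemma}\label{lemcut}
Let $\kappa\geq\kappa^*$, $c\in\Pi_0$ and $F_c(z)\leq f^*+\eta$ with $\eta>0$. Define $w$ as in Step 3.
\begin{enumerate}
\item[a)] If $\tau\|w\|_1>\eta$, then $w^\top(\lambda-c)>0$ for every $\lambda$ in the cube $\mathcal C:=\lambda^*+[-\tau,\tau]^m$.
\item[b)] If $\tau\|w\|_1\leq\eta$, then each of $\frac12\|z-x^*\|^2$, $|f(z)-f^*|$ and $\|[g(z)]_+\|_1$ is at most $\kappa\eta/\tau$.
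\end{enumerate}
\end{lemma}

{\em Proof.} Constraint $i$ contributes $(c_i+2\tau)g_i(z)$ to $F_c(z)$ if $g_i(z)\geq0$, and $[c_i-2\tau]_+g_i(z)$ otherwise. In every case this equals $c_iw_i+2\tau|w_i|$. Also $w\geq g(z)$ and $\lambda^*\geq0$. The hypothesis and (\ref{growth}) therefore give
\begin{align}
f(z)+c^\top w+2\tau\|w\|_1&\leq f^*+\eta,\label{c1}\\
f(z)+(\lambda^*)^\top w&\geq f^*+\tfrac12\|z-x^*\|^2.\label{c2}
\end{align}
Subtracting,
\begin{align}
w^\top(\lambda^*-c)\geq2\tau\|w\|_1+\tfrac12\|z-x^*\|^2-\eta.\label{c3}
\end{align}
Replacing $\lambda^*$ by a point of $\mathcal C$ lowers the left side by at most $\tau\|w\|_1$. This proves a).

For b), note that $\|\lambda^*\|_\infty\leq\kappa-1$, and that $\|c\|_\infty$ and $\|\lambda^*-c\|_\infty$ are at most $\kappa-1+\tau$. By (\ref{c1})--(\ref{c3}), both $\frac12\|z-x^*\|^2$ and $|f(z)-f^*|$ are at most $\eta+(\kappa-1)\|w\|_1\leq\kappa\eta/\tau$. Finally, $\|[g(z)]_+\|_1\leq\|w\|_1\leq\eta/\tau$. \hfill$\blacksquare$

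\begin{lemma}\label{lemcount}
Let $N_0:=3(p+m+2)+4(M+1)(p+2)$. Then $N_0=O(m\omega p^2)$. If Box-AL has made $N$ queries and has updated $\bar x$ exactly $S$ times, then, whether or not $\kappa\geq\kappa^*$,
\begin{align*}
S-1\geq\frac{N-N_0}{p+m+2}.
\end{align*}
\end{lemma}

{\em Proof.} The estimate of $N_0$ follows from $1\leq\ln(1/q)\leq p\omega$. Call one execution of Steps 2 and 3 a round. At most $M+1$ rounds follow Step 1, and they have four blocks. Every other round has one block. So far there have been $S$ accepting rounds, at most $M$ cutting rounds, and at most one unfinished or aborted round. Including Step 0,
\begin{align*}
N\leq m+1+(S+1)(p+m+2)+M(p+2)+3(M+1)(p+1),
\end{align*}
which is at most $N_0+(S-1)(p+m+2)$. \hfill$\blacksquare$

Now let $\kappa\geq\kappa^*$ and $x_0\neq x^*$, and allow any integer $p\geq\Lambda/\omega$. We claim that before every block,
\begin{align}
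x^*\in X,\quad\|\bar x-x^*\|\leq r,\quad\|\bar x-x_c\|\leq r,\quad\|z-x_c\|\leq s,\quad\mathcal C\subseteq\Pi.\label{inv}
\end{align}
After Step 0, the second relation holds by Lemma \ref{lemres}, and the last holds because $\|\lambda^*\|_1\leq\kappa-l$. Given these two, Step 1 establishes the other three. Blocks preserve (\ref{inv}) by Lemma \ref{lemblock}. At Step 3 one has $s=q^4r$ and
\begin{align*}
F_c(z)\leq F_c(x_c)+s^2/2\leq F_c(x^*)+s^2/2\leq f^*+s^2/2.
\end{align*}
Thus Lemma \ref{lemcut} applies with $\eta=s^2/2$.

Suppose that the cutting branch is taken. By part a), the cut retains $\mathcal C$. Gr\"unbaum's theorem \cite{grunbaum} states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The set $\Pi_0$ lies in a cube of side $\kappa$. If the present cut is the $j$th, it follows that
\begin{align*}
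(2\tau)^m\leq(1-1/e)^j\kappa^m.
\end{align*}
By (\ref{par}), $\kappa/\tau\leq q^{-6}$. Since $-\ln(1-1/e)>0.45$, this gives $j\leq14m\ln(1/q)$. So $j\leq M$, the method does not abort, and Step 1 restores (\ref{inv}).

Suppose that the accepting branch is taken. By (\ref{par}),
\begin{align}
\frac{\kappa\eta}\tau=\frac{60m\kappa q^3r^2}2\leq\frac{(qr)^2}2.\label{acc}
\end{align}
Part b) gives $\|z-x^*\|\leq qr$, so by Lemma \ref{lemres} the method does not abort. Moreover $\|z-x_c\|\leq s\leq qr$, while $c$, $X$ and $\Pi$ stay the same. Hence (\ref{inv}) is preserved, and the claim is proved.

By Lemma \ref{lemres}, the initial value of $r$ is at most $4\kappa^2\|x_0-x^*\|\leq q^{-1}\|x_0-x^*\|$. After $S$ updates, $r\leq q^{S-1}\|x_0-x^*\|$. In particular, $\|x_N-x^*\|\leq\|x_0-x^*\|$ for all $N$. For $N\geq N_0$, Lemma \ref{lemcount} gives $S\geq1$ and
\begin{align}
\|x_N-x^*\|\leq r\leq q^{(N-N_0)/(p+m+2)}\|x_0-x^*\|.\label{general}
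\end{align}
For the value of $p$ in the theorem,
\begin{align}
\ln(1/q)\geq\omega(p-\Lambda/\omega)\geq(1-\theta)\omega(p+m+2).\label{qrate}
\end{align}
This proves (\ref{main}), and Lemma \ref{lemcount} gives the size of $N_0$. The bounds (\ref{values}) follow from Lemma \ref{lemcut}b) and (\ref{acc}).

Letting $\theta\to0$ shows that the infimum of the rates is at most $\gamma_\kappa$. For the converse we use the theorem of Drori and Taylor \cite{drori}. For each $N$ and all sufficiently large $n$, every deterministic method that evaluates $(f,\nabla f)$ at most $N$ times has worst-case error
\begin{align}
\sup_f\|x_N-x^*\|\geq\gamma_\kappa^NR\label{dt}
\end{align}
over the $1$-strongly convex, $\kappa$-smooth functions with $\|x_0-x^*\|\leq R$. With $g_i\equiv-1$, these problems belong to $\mathcal P(m,\kappa)$. A rate $\beta$ must therefore satisfy $C\beta^N\geq\gamma_\kappa^N$ for all $N$, so $\beta\geq\gamma_\kappa$. \hfill$\blacksquare$

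\subsection{Proof of Theorem \ref{thm2}}
Let $\bar\jmath$ be the first index with $\kappa_{\bar\jmath}\geq\kappa^*$, and put $\hat\kappa=(1+\theta)\kappa^*$. Then $\bar\jmath\leq1+2\theta^{-1}\ln\kappa^*$ and $\kappa_{\bar\jmath}\leq\hat\kappa$. By Theorem \ref{thm1}, run $\bar\jmath$ does not abort if it is reached.

Consider run $j\leq\bar\jmath$, started at $x^{(j)}$. Even when $\kappa_j<\kappa^*$, the second abort rule ensures that $\delta(\bar x)\leq2\kappa_jr$. After $S$ updates, $r=2\kappa_jq^S\delta(x^{(j)})$. Two applications of Lemma \ref{lemres} give
\begin{align*}
\|\bar x-x^*\|\leq16\hat\kappa^4q^S\|x^{(j)}-x^*\|.
\end{align*}
Suppose that the run has made $n_j$ queries, and let $N_{0,j}$ be its delay. By Lemma \ref{lemcount} and (\ref{qrate}),
\begin{align*}
q^S\leq\gamma_{\kappa_j}^{(1-\theta)[n_j-N_{0,j}]_+}\leq\gamma_{\hat\kappa}^{(1-\theta)(n_j-N_{0,j})}.
\end{align*}
Multiplying over the runs proves the estimate with
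\begin{align*}
N_1=\sum_{j=1}^{\bar\jmath}N_{0,j}+2\bar\jmath\sqrt{\hat\kappa}\,\ln(16\hat\kappa^4).
\end{align*}
In each run, $\hat\kappa^{-1/2}\leq\omega\leq\ln(4/\theta)$. Hence $N_1$ is polynomially bounded. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}
{\em Proof of (\ref{low}).} The first bound is (\ref{dt}). The second uses the chain construction of \cite{ouyang}, and we may assume $m\geq8$. Let $n=\lfloor m/2\rfloor$, $x_0=0$ and $f(x)=\frac12\|x\|^2$. Let $T$ be the lower bidiagonal matrix with $1$ on the diagonal and $-1$ below it. For orthogonal matrices $U,V$, let $A=UTV^\top$, and let $u_1$ be the first column of $U$. Impose $\pm(Ax-u_1)\leq0$, and add the constraint $-1\leq0$ if $m$ is odd.

Then $x^*=V{\bf1}$, and we take $R=\sqrt n$. The multiplier $-UT^{-\top}{\bf1}$ of the equation has $\ell_1$-norm at most $n^2$. With $L_{gi}=(\kappa-1)/n^2$, the problem lies in $\mathcal P(m,\kappa)$.

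A query reveals only $Ax-u_1$ and $A^\top v$ for a chosen pair $(x,v)$. At the $t$th query, choose column $2t-1$ of $V$ and of $U$ so that $x$ and $v$ lie in the spans of the respective first $2t-1$ columns. Choose column $2t$ of each matrix arbitrarily. The answer depends only on the columns fixed so far. After $N$ queries, place the output in the span of the first $2N+1$ columns of $V$. Its squared error is at least $n-2N-1$. If $N\leq m/8-1$, this is at least $n/2>\varepsilon^2R^2$.

{\em Proof of (\ref{up1}).} Put $\chi=m+2+\Lambda/\omega$. For $p\geq2\Lambda/\omega$,
\begin{align*}
\frac{p+m+2}{\ln(1/q)}\leq\frac{p+m+2}{\omega(p-\Lambda/\omega)}\leq\frac1\omega\Big(1+\frac{2\chi}p\Big).
\end{align*}
By (\ref{general}), $\mathcal N\leq K/\omega+2\chi K/(\omega p)+O(m\omega p^2)$. Choose $p=\lceil\max\{2\Lambda/\omega,(\chi K/(m\omega^2))^{1/3}\}\rceil$. The last two terms become $O((\chi K)^{2/3}(m/\omega)^{1/3}+m\Lambda^2/\omega)$, which gives (\ref{up1}).

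The delay in Theorem \ref{thm1} contains the product $m\sqrt\kappa$. To prove (\ref{up2}), a different method is used when $\kappa$ is large compared with $m$. It combines accelerated linearization \cite{zhang} with a forward-backward-forward correction \cite{tseng}. Old Hessians are used with a similar correction in \cite{chen}. Frequent changes of $\nabla g_i$ will certify that $\lambda_i^*$ is small.

\begin{lemma}\label{lemlarge}
Given $\kappa\geq\max\{\kappa^*,2\}$ and $r\geq\|x_0-x^*\|$, a deterministic method finds a point within distance $r/2$ of $x^*$ with $O(\sqrt\kappa+m^4\Lambda^2)$ queries.
\end{lemma}

{\em Proof.} Rescale $x$ by $r$ and the functions by $r^2$, so that $r=1$. Set
\begin{gather*}
\bar k=\lceil12\sqrt\kappa\rceil,\qquad a_k=\frac k{4\kappa},\qquad A_k=\frac{k(k+1)}{8\kappa},\qquad\sigma=\frac1{16\bar k},\\
H=\lceil\log_2(288m^2\kappa^2)\rceil,\qquad W=mH.
\end{gather*}
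For $1\leq k\leq\bar k$, one has $A_k=A_{k-1}+a_k$, $a_k\leq3$ and $\kappa a_k^2\leq A_k/2$. Also $A_{\bar k}\geq16$.

{\em The method.} It keeps bounds $d_i$, initially $\kappa$, counters $C_i$, initially $0$, and a matrix $\hat J$, initially $J(x_0)$. Let $Z=B(x_0,1)\times\prod_i[0,d_i]$. Let $Q$ be the diagonal matrix with
\begin{align*}
\|\zeta\|_Q^2:=\zeta^\top Q\zeta=\|z\|^2+\sum_{i=1}^m\frac{\lambda_i^2}{Wd_i^2},\qquad\zeta=(z,\lambda).
\end{align*}
The dual norm is $\|\cdot\|_*$, and $Z$ has diameter at most $3$. Start from $\zeta_0=(x_0,0)$. In this proof $x_k$ denotes the iterate after step $k$, and $z_k$ is the first component of $\zeta_k$.

At step $k=1,\ldots,\bar k$, put $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$ and
\begin{align*}
G(z,\lambda)=a_k\big(\nabla_xL(y_k,\lambda),\,-g(y_k)-J(y_k)(z-y_k)\big),\qquad
\hat G(z,\lambda)=a_k(\hat J^\top\lambda,\,-\hat Jz).
\end{align*}
The quotient $(g(y_k+t(z-y_k))-g(y_k))/t$ approximates $J(y_k)(z-y_k)$ within $2t$ in each component. With a small enough $t$, two queries thus give a vector $\tilde G(\zeta)$ with $\|\tilde G(\zeta)-G(\zeta)\|_*\leq\sigma$.

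Let $\tilde\zeta=(\tilde z_k,\tilde\lambda)\in Z$ solve the explicit strongly monotone variational inequality
\begin{align}
\big(\tilde G(\zeta_{k-1})+(\hat G+Q)(\tilde\zeta-\zeta_{k-1})\big)^\top(\zeta-\tilde\zeta)\geq0\quad\text{for all }\zeta\in Z.\label{vi}
\end{align}
Put $e=\tilde G(\tilde\zeta)-\tilde G(\zeta_{k-1})-\hat G(\tilde\zeta-\zeta_{k-1})$, and check whether
\begin{align}
\|e\|_*\leq\tfrac12\|\tilde\zeta-\zeta_{k-1}\|_Q+2\sigma.\label{check}
\end{align}
If not, \emph{refresh} $\hat J$ to $J(y_k)$ and recompute $\tilde\zeta$ and $e$. Then $\|e\|_*\leq2\sigma$, so (\ref{check}) holds. Let $\zeta_k$ be the $Q$-projection of $\tilde\zeta-Q^{-1}e$ onto $Z$, and put $x_k=(A_{k-1}x_{k-1}+a_k\tilde z_k)/A_k$.

If a refresh replaced $J(y_j)$ by $J(y_k)$, write $\Delta_i=\|\nabla g_i(y_k)-\nabla g_i(y_j)\|\leq2$. Call the refresh \emph{early} if $k-j\leq m\leq j$. In that case add $A_k\Delta_i^2$ to $C_i$ for every $i$. Call $i$ \emph{live} if $d_i$ has been halved fewer than $H$ times. To end the step, as long as a live $i$ has $d_iC_i\geq128m$, halve $d_i$ and clip the corresponding coordinate of $\zeta_k$ to $[0,d_i]$.

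{\em Correctness.} Assume inductively that $\lambda^*\leq d$ has held so far. Then $\zeta^*=(x^*,\lambda^*)\in Z$. From (\ref{vi}) and the nonexpansiveness of the projection,
\begin{align*}
2\tilde G(\tilde\zeta)^\top(\tilde\zeta-\zeta^*)\leq\|\zeta_{k-1}-\zeta^*\|_Q^2-\|\zeta_k-\zeta^*\|_Q^2+\|e\|_*^2-\|\tilde\zeta-\zeta_{k-1}\|_Q^2.
\end{align*}
Using (\ref{check}) and the diameter bound,
\begin{align}
G(\tilde\zeta)^\top(\tilde\zeta-\zeta^*)\leq\tfrac12\|\zeta_{k-1}-\zeta^*\|_Q^2-\tfrac12\|\zeta_k-\zeta^*\|_Q^2-\tfrac38\|\tilde z_k-z_{k-1}\|^2+8\sigma.\label{fbf}
\end{align}
Let $\Psi(\cdot,\lambda)$ be the linearization of $L(\cdot,\lambda)$ at $y_k$. The left side of (\ref{fbf}) equals $a_k(\Psi(\tilde z_k,\lambda^*)-\Psi(x^*,\tilde\lambda))$, and $\Psi(x^*,\tilde\lambda)\leq f^*$.

Put $\Gamma_k=L(x_k,\lambda^*)-f^*\geq0$ and $B_k=L(x_{k-1},\lambda^*)-\Psi(x_{k-1},\lambda^*)\geq0$. Since $x_k-y_k=(a_k/A_k)(\tilde z_k-z_{k-1})$, smoothness gives
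\begin{align*}
A_k\Gamma_k\leq A_{k-1}(\Gamma_{k-1}-B_k)+a_k\big(\Psi(\tilde z_k,\lambda^*)-f^*\big)+\tfrac14\|\tilde z_k-z_{k-1}\|^2.
\end{align*}
Combine this with (\ref{fbf}) and sum over the steps. Initially $\frac12\|\zeta_0-\zeta^*\|_Q^2\leq1$. Each of the at most $W$ halvings raises this distance term by at most $1/(2W)$, and the terms $8\sigma$ sum to at most $1/2$. Therefore
\begin{align}
A_k\Gamma_k+\sum_{t=1}^k\Big(A_{t-1}B_t+\tfrac18\|\tilde z_t-z_{t-1}\|^2\Big)\leq2.\label{budget}
\end{align}
By (\ref{coco}), $B_{t+1}\geq\frac12\lambda_i^*\|\nabla g_i(x_t)-\nabla g_i(y_{t+1})\|^2$ for each $i$. Comparing the gradients at $y_t$ and $y_{t+1}$ through $x_t$, and using $\lambda_i^*\leq\kappa$, we obtain
\begin{align*}
\lambda_i^*\sum_{t=1}^{k-1}A_t\|\nabla g_i(y_{t+1})-\nabla g_i(y_t)\|^2\leq\sum_{t=1}^{k-1}\big(4A_tB_{t+1}+\|\tilde z_t-z_{t-1}\|^2\big)\leq16.
\end{align*}
An early refresh has $A_k\leq4A_j$, so the Cauchy--Schwarz inequality gives
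\begin{align*}
A_k\Delta_i^2\leq4m\sum_{t=j}^{k-1}A_t\|\nabla g_i(y_{t+1})-\nabla g_i(y_t)\|^2.
\end{align*}
These index ranges are disjoint for different refreshes, whence $\lambda_i^*C_i\leq64m$. A halving thus occurs only if $\lambda_i^*\leq d_i/2$, which completes the induction. By (\ref{budget}) and (\ref{growth}), $\|x_{\bar k}-x^*\|\leq1/2$.

{\em Number of queries.} If (\ref{check}) fails, the matrix $a_k\sqrt W\,{\rm diag}(d)(J(y_k)-\hat J)$ has spectral norm greater than $1/2$. Hence $a_k^2W\sum_id_i^2\Delta_i^2>1/4$. The indices that are not live contribute at most $36m^2H\kappa^24^{-H}\leq1/8$. Since $a_k^2d_i\leq A_k/2$, every refresh satisfies
\begin{align*}
\sum_{i\text{ live}}\min\{1,d_iA_k\Delta_i^2\}>\frac1{4W}.
\end{align*}
While a live $d_i$ keeps one value, its terms sum to at most $128m+1$ over the early refreshes, by the halving rule. There are at most $W$ pairs of an index and such a value. So there are at most $4W^2(128m+1)$ early refreshes. The other refreshes have $k-j>m$ or $j<m$, and they number at most $\bar k/m+m$. A refresh costs $O(m)$ queries and the rest of a step costs $O(1)$. The total is $O(\sqrt\kappa+m^4H^2)$, and $H=O(\Lambda)$. \hfill$\blacksquare$

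{\em Proof of (\ref{up2}).} If $\sqrt\kappa\geq m^4\ln^2(2m)$, then $m^4\Lambda^2=O(\sqrt\kappa)$. Applying Lemma \ref{lemlarge} a total of $\lceil\log_2(1/\varepsilon)\rceil$ times costs $O(\sqrt\kappa K)$ queries. Otherwise $\Lambda=O(\ln(2m))$, and Theorem \ref{thm1} with $\theta=1/2$ gives
\begin{align*}
\mathcal N\leq2\sqrt\kappa K+O(m^3+m\sqrt\kappa\Lambda^2)=O\big(\sqrt\kappa K+m^5\ln^4(2m)\big).
\end{align*}
This completes the proof of Theorem \ref{thm3}. \hfill$\blacksquare$

\section{Example}\label{sec4}
A small example shows what uniformity over the class adds. For $0<\vartheta\leq1$, consider
\begin{align*}
\min_{s,t\in\mathbb{R}}~\tfrac12s^2+\tfrac12(t-\vartheta)^2\qquad\text{s.t.}\quad s+\vartheta t\leq0,\quad-s+\vartheta t\leq0.
\end{align*}
The solution is $x^*=0$ with $\lambda^*=(\frac12,\frac12)$, and LICQ holds. With $\mu=l=L_{g1}=L_{g2}=1$, one has $\kappa^*=2$ for every $\vartheta$.

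Fix $\alpha$ and $\rho$, and start Aug-PDG at $x_0=(0,\vartheta)$ and $\lambda_0=0$. By symmetry, $x_k=(0,\vartheta\xi_k)$ and $\lambda_k=(\pi_k,\pi_k)$, where $(\xi_0,\pi_0)=(1,0)$ and
\begin{align*}
\xi_{k+1}&=\xi_k-\alpha\big(\xi_k-1+2[\pi_k+\rho\vartheta^2\xi_k]_+\big),\\
\pi_{k+1}&=\pi_k+\frac\alpha\rho\big([\pi_k+\rho\vartheta^2\xi_k]_+-\pi_k\big).
\end{align*}
This recursion is continuous in $\vartheta$ and fixes $(1,0)$ at $\vartheta=0$. Thus, for every $k$, the ratio $\|x_k-x^*\|/\|x_0-x^*\|=|\xi_k|$ tends to $1$ as $\vartheta\to0$. Aug-PDG with fixed parameters therefore has no global linear rate below $1$ on $\mathcal P(2,2)$. By Theorem \ref{thm1}, Box-AL attains every rate above $1-1/\sqrt2\approx0.293$ on this class, and on $\mathcal P(m,2)$ for every $m$.

\section{Conclusion}\label{sec5}
For smooth strongly convex programs that have a multiplier, the optimal global linear rate of deterministic methods is $1-1/\sqrt\kappa$ per gradient of the Lagrangian, whatever the number of constraints. Up to a constant factor, the constraints add to the query complexity a term that depends on $m$ alone. The order of this term lies between $m$ and $m^5\ln^4(2m)$ and remains open. It is also open whether the optimal rate can be approached without storing a Jacobian.

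\begin{thebibliography}{99}
\bibitem{qu} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 3, pp. 43--48, 2019.
\bibitem{tang} Y. Tang, G. Qu, and N. Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' arXiv:1903.09580.
\bibitem{liu} K. Liu and J. Hu, ``Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization,'' arXiv:2611.02991.
\bibitem{meng} M. Meng and X. Li, ``Aug-PDG: Linear convergence of convex optimization with inequality constraints,'' arXiv preprint, Nov. 2020.
\bibitem{ouyang} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, pp. 1--35, 2021.
\bibitem{xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282.
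\bibitem{gladin} E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa, ``Solving smooth min-min and min-max problems by mixed oracle algorithms,'' arXiv:2103.00434.
\bibitem{fomin} I. Fomin and A. V. Gasnikov, ``Saddle-point problems with a low-dimensional block do not need accurate inner solves,'' arXiv:2609.32441.
\bibitem{zhang} Z. Zhang and G. Lan, ``Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization,'' arXiv:2210.05807.
\bibitem{vanscoy} B. Van Scoy, R. A. Freeman, and K. M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, vol. 2, pp. 49--54, 2018.
\bibitem{drori} Y. Drori and A. Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, vol. 68, 101590, 2022.
\bibitem{marsten} R. E. Marsten, W. W. Hogan, and J. W. Blankenship, ``The boxstep method for large-scale optimization,'' \emph{Oper. Res.}, vol. 23, pp. 389--405, 1975.
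\bibitem{levin} A. Yu. Levin, ``On an algorithm for the minimization of convex functions,'' \emph{Soviet Math. Dokl.}, vol. 6, pp. 286--290, 1965.
\bibitem{doikov} N. Doikov, E. M. Chayti, and M. Jaggi, ``Second-order optimization with lazy Hessians,'' in \emph{Proc. ICML}, 2023.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{pshen} B. N. Pshenichnyj, \emph{The Linearization Method for Constrained Optimization}. Springer, 1994.
\bibitem{item} A. Taylor and Y. Drori, ``An optimal gradient method for smooth strongly convex minimization,'' \emph{Math. Program.}, vol. 199, pp. 557--594, 2023.
\bibitem{pogm} A. Taylor, J. Hendrickx, and F. Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, vol. 27, pp. 1283--1313, 2017.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, pp. 1257--1261, 1960.
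\bibitem{tseng} P. Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM J. Control Optim.}, vol. 38, pp. 431--446, 2000.
\bibitem{chen} L. Chen, C. Liu, and J. Zhang, ``Second-order min-max optimization with lazy Hessians,'' arXiv:2410.09568.
\end{thebibliography}
\end{document}
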